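# Welfare Losses in Closed-Loop Generation Capacity Expansion with Affine Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much welfare is lost when generators first build capacity and then sell in a spot market, as in the closed-loop game of Murphy and Smeers. The model has one node, affine demand in each of $S$ load segments, and any number of generators, each with its own menu of constant-cost technologies. With a Cournot spot market, every equilibrium, pure or mixed, attains at least $2/3$ of optimal welfare, and this constant is tight. For a spot market with conduct parameter $\theta$ (0 is competitive, 1 is Cournot) we obtain an explicit guarantee for pure equilibria, which is exact when $\theta\ge(3-\sqrt5)/2$. For every $S\ge2$, Cournot is the unique conduct with the best worst case. With a competitive spot market, the worst-case efficiency of pure equilibria is asymptotic to $3/(4S)$. We then consider $n$ identical generators and a Cournot spot market. Consumer surplus is at least its open-loop value, and the relative welfare loss is at most $1/(2n+1)$. Yet for each large $n$ there is a market with two technologies and three segments in which every equilibrium loses $(1-o(1))/(2n)$, while the open-loop equilibrium loses only $1/(n+1)^2$.

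**Keywords:** Electric utilities; Capacity expansion; Two-stage games; Price of anarchy; Oligopolistic models

## 1 Introduction: Spot markets and the efficiency of investment

Generation capacity can be sold under contract when it is built, or built on a merchant basis and sold later in a spot market. Murphy and Smeers (2002, 2005) represent the first arrangement by an open-loop Cournot game and the second by a closed-loop game. In their duopoly, one generator builds base plants and the other builds peakers. They show that a pure closed-loop equilibrium, when there is one, has capacity and output between the open-loop and competitive levels. They also suggest that forward contracts, by sharpening spot competition, might reduce prices further.

This comparison leaves three difficulties. Real generators hold portfolios of technologies. Pure equilibria may fail to exist, and the nonconvexity of the investment problem makes them hard to find. Finally, more output need not mean more welfare, because it may come from the wrong plants. One would like a statement about efficiency that covers portfolios and mixed strategies and does not require solving the game.

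Later work shows that the answer is not obvious. Zöttl (2010) finds that strategic firms overinvest in base load and underinvest in total capacity. Grimm and Zöttl (2013) show that a more competitive spot market can reduce both investment and welfare. Wogrin et al. (2013) index spot competition by a conjectural variation. They find that it does not affect the equilibrium when there is one load period, in the spirit of Kreps and Scheinkman (1983), and that the welfare ranking is ambiguous when there are several. Murphy and Smeers (2010) find that forward markets have an ambiguous effect on investment. These papers establish that reversals occur. We determine how large the losses can be.

Worst-case bounds are known for related games. A one-stage Cournot equilibrium with affine demand attains $2/3$ of optimal welfare (Johari and Tsitsiklis (2005)). Adding an investment stage can destroy such guarantees: in the capacity-then-price game of Acemoglu, Bimpikis and Ozdaglar (2009), equilibria can be arbitrarily inefficient. We know of no earlier bound for the closed-loop game with portfolios and a varying load.

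Our results hold at a single node, with affine demand and constant unit costs. Let $\theta$ be the spot conduct, and suppose that each technology is available to at least $r$ generators. Every pure closed-loop equilibrium attains the fraction $2r/(2r+\Gamma_S(\theta))$ of optimal welfare, where

$$
\Gamma_S(\theta)=1+4\sum_{j=1}^{S-1}\Big(\frac{1-\theta}{1+\theta}\Big)^{2j}\quad(0\le\theta\le1),\qquad \Gamma_S(\theta)=\theta\quad(\theta\ge1). \tag{1}
$$

For $\theta>0$, mixed equilibria satisfy the same bound with $\Gamma_\infty(\theta)=\lim_S\Gamma_S(\theta)$. The pure bound is exact when $\theta\ge1$ or $\Gamma_S(\theta)\le2$. With at least two segments, moving spot conduct away from Cournot in either direction strictly worsens the worst case.

We then compare the two arrangements when all generators have the same menu and spot conduct is Cournot. The ordering of Murphy and Smeers survives for consumer surplus, but it fails for welfare. The worst-case relative loss is asymptotic to $1/(2n)$ in the closed-loop game, against exactly $1/(n+1)^2$ in the open-loop game. The cause is that some generators build uneconomic base plants in order to commit their output. Identical generators may thus specialize in equilibrium.

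The economic mechanisms have precedents. Capacity as a commitment goes back to Dixit (1980), and its conflict with cost minimization to Brander and Spencer (1983). Hamilton and Slutsky (1990) study endogenous leadership, and Mills and Smith (1996) study endogenous differences in technology. Our method combines screening curves (Stoft (2002)) with lattice arguments (Topkis (1998)). Its starting point is that closed-loop profit, although not concave, is additive over the layers of a generator's merit order.

Section 2 describes the market. Sections 3 and 4 treat the competitive and open-loop benchmarks. Section 5 analyzes the best response of one generator. Section 6 gives the efficiency bounds, and Section 7 deals with identical generators. Section 8 concludes. The proofs are collected in the appendix.

## 2 Background

Load segment $s=1,\dots,S$ has duration $\mu_s>0$ and inverse demand $p_s=\alpha_s-\beta_sQ_s$, with $\alpha_s,\beta_s>0$. Products of vectors indexed by $s$ are taken componentwise, and

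$$\langle q,q'\rangle=\sum_s\mu_s\beta_sq_sq'_s,\qquad \|q\|^2=\langle q,q\rangle .$$

There are finitely many technologies. Technology $k$ has investment cost $K_k\ge0$ and operating cost $\nu_k\ge0$ per unit. Generator $i=1,\dots,n$ may build any amount $x_{ik}\ge0$ of each technology on its menu $M_i$. The market has *coverage* $r$ if every technology is on at least $r$ menus. Every market has coverage 1. Generators are *identical* if they all have the same menu, in which case the coverage is $n$.

In the *closed-loop game*, capacities are chosen simultaneously and are then observed. In each segment, generator $i$ produces $y_i=\sum_ky_{ik}$ with $0\le y_{ik}\le x_{ik}$. The spot equilibrium conditions are $Q=\sum_iy_i$, $p=\alpha-\beta Q$ and

$$
y_{ik}=x_{ik}\ \text{ if }\ p-\theta\beta y_i>\nu_k,\qquad y_{ik}=0\ \text{ if }\ p-\theta\beta y_i<\nu_k. \tag{2}
$$

The parameter $\theta\ge0$ is the spot conduct. Murphy and Smeers take $\theta=1$, and $\theta=0$ is marginal-cost bidding. Intermediate values are a reduced form for mitigated market power.

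Conditions (2) characterize the maximizers of the concave function

$$\alpha Q-\tfrac12\beta Q^2-\tfrac12\theta\beta\sum_iy_i^2-\sum_{i,k}\nu_ky_{ik}.$$

Prices and profits are therefore unique and continuous in the capacities. Capacity above $\max_s\alpha_s/\beta_s$ is never used. A continuous game with compact strategy sets has a mixed equilibrium (Glicksberg (1952)), so the closed-loop game always has one. The word "equilibrium" covers both the pure and the mixed case.

Let $\Pi_i$ be expected profit net of investment cost, and let $\Pi=\sum_i\Pi_i$. Consumer surplus is $CS=\frac12\mathbb E\|Q\|^2$ and welfare is $W=CS+\Pi$. We write $W^*$ for the largest welfare over all investment and operating plans, and we assume $W^*>0$.

## 3 The perfect-competition case: a bound on welfare

A unit of capacity is a strip of call options on the price. The price vectors at which technology $k$ at most breaks even form the set

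$$\mathcal B_k=\Big\{w\in\mathbb R^S:\ \sum_s\mu_s(w_s-\nu_k)^+\le K_k\Big\}.$$

This set is convex, and lowering any coordinate of a point keeps it in the set. The first lemma is weak duality for the classical expansion model.

**Lemma 1** *If $\alpha-\beta D\in\mathcal B_k$ for every technology $k$, then $W^*\le\frac12\|D\|^2$.*

To bound the welfare loss, it is thus enough to bound how far equilibrium prices must be lowered to reach the break-even sets.

## 4 The open-loop Cournot model

In the *open-loop game*, each generator chooses capacities and outputs together, taking the outputs of its rivals as given. The game is concave and has a pure equilibrium. With identical generators, the textbook Cournot formulas hold for any menu and any load curve.

**Proposition 1** *With $n$ identical generators, every pure open-loop equilibrium satisfies*

$$CS=\frac{n^2}{(n+1)^2}\,W^*,\qquad W^*-W=\frac{W^*}{(n+1)^2}.$$

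## 5 Best responses in the closed-loop model

### 5.1 Layers of capacity

Fix a generator $i$ and the strategies of its rivals. A *state* is a segment together with a realization of the rivals' capacities. Let $\mu$ be the measure on states given by duration times probability. Put $dm=\beta\,d\mu$, and extend the norm by $\|f\|^2=\int f^2dm$. If the rivals play pure strategies, the states are just the $S$ segments. We omit the state from the notation.

Let $P(u)$ be the spot price when generator $i$ delivers $u$ and its rivals satisfy (2). Put

$$h(u)=P(u)-\theta\beta u,$$

and let $MR(u)$ be the upper right derivative of $uP(u)$.

Number the generator's technologies so that $\nu_1\le\dots\le\nu_T$. Add a null technology $T+1$, with $K_{T+1}=0$ and with $\nu_{T+1}$ above every $\alpha_s$ and every other $\nu_k$. A portfolio is then a *stack*: a nondecreasing, right-continuous map $\tau:[0,\infty)\to\{1,\dots,T+1\}$ that equals $T+1$ for large $u$. Here $\tau(u)$ is the technology of the layer at height $u$ in the merit order. We say that layer $u$ *runs* if $h(u)>\nu_{\tau(u)}$. The pointwise maximum $\tau\vee\tau'$ and minimum $\tau\wedge\tau'$ of two stacks are stacks.

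The next lemma says that each layer contributes to profit independently of the other layers.

**Lemma 2**

*(i) For $0\le u\le v$, one has $0\le P(u)-P(v)\le\beta(v-u)$. Hence $P(u)-\beta u\le MR(u)\le P(u)$.*

*(ii) In each state the layers that run form an interval $[0,y)$, and $y$ is the generator's smallest spot equilibrium output. Moreover, $h(y)\ge\nu_{\tau(u)}$ for $u<y$, and $h(y)\le\nu_{\tau(u)}$ for $u\ge y$.*

*(iii) The profit of a stack is $\Pi_i(\tau)=\int_0^\infty V_{\tau(u)}(u)\,du$, where*

$$V_k(u)=\int_{\{h(u)>\nu_k\}}\big(MR(u)-\nu_k\big)\,d\mu-K_k .$$

*In particular, $\Pi_i(\tau\vee\tau')+\Pi_i(\tau\wedge\tau')=\Pi_i(\tau)+\Pi_i(\tau')$.*

We call $y$ the output of the stack.

### 5.2 A reference portfolio

Consider what the generator would build if it evaluated investments with the same conjecture that it uses in the spot market. Define

$$G_k(u)=\int\big(h(u)-\nu_k\big)^+d\mu-K_k,$$

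and let $\tau^\circ(u)$ be the largest $k\le T+1$ that maximizes $G_k(u)$. Let $y^\circ$ be the output of $\tau^\circ$, and put

$$w=h(y^\circ),\qquad R(u)=u\,\big(P(u)-w\big)/\beta .$$

The shadow price $w$ lets us write any profit as a margin minus a nonnegative excess cost.

**Lemma 3** *The map $\tau^\circ$ is a stack, and $\int(w-\nu_k)^+d\mu\le K_k$ for all $k$. Every stack $\tau$ with output $y$ satisfies*

$$\Pi_i(\tau)=\int R(y)\,dm-\int_0^\infty e(u)\,du,\qquad e(u)=K_{\tau(u)}-\int_{\{y>u\}}(w-\nu_{\tau(u)})\,d\mu . \tag{3}$$

*The excess cost $e(u)$ is nonnegative, depends only on $u$ and $\tau(u)$, and vanishes for $\tau^\circ$. Hence $\Pi_i(\tau^\circ)=\theta\|y^\circ\|^2$.*

### 5.3 Sensitivity analysis

When the spot market is no more competitive than Cournot, strategic considerations can only raise output above the reference level.

**Lemma 4** *If $\theta\ge1$, the output of every best response satisfies $y\ge y^\circ$ in every state.*

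When $\theta<1$, the generator may restrict capacity in order to avoid being dispatched, and a different argument is needed. For the rest of this section let $\theta\le1$ and let $\tau$ be a best response. The stack $\bar\tau=\tau\vee\tau^\circ$ has output $\bar y=\min(y,y^\circ)$. Let $\bar e$ be its excess cost, and define

$$
\Omega(v)=\int_0^v\bar e(u)\,du,\qquad d=\frac{P(\bar y)-w}{\beta},\qquad a=d+\bar y,\qquad t=\max(\bar y,\,a/2).
$$

Also put $\rho=\big(\frac{1-\theta}{1+\theta}\big)^2$ and $\gamma=1-\rho=\frac{4\theta}{(1+\theta)^2}$.

The next lemma aggregates the first-order conditions over the layers below a given height.

**Lemma 5** *For every $v\ge0$, one has $\int_{\{\bar y<v\}}\bar y\,(d-\bar y)\,dm\le\Omega(v)$. In addition, $\Pi_i(\tau)\le\|y\|^2$.*

The last lemma adds the information from large deviations, in which the whole stack below a height $v$ is replaced by the reference stack.

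**Lemma 6** *In every state, $d\ge0$, $t\le y^\circ$, $R(t)\ge t(a-t)$, and $R(u)\ge\gamma a^2/4$ for $u\in[t,y^\circ]$. Let $v\ge0$, let $U$ be a measurable set of states with $\{t<v\}\subseteq U\subseteq\{t\le v\}$, and put $N=\int_U\bar y\,d\,dm-\Omega(v)$. Then*

$$\int_UR\big(\min(y^\circ,v)\big)\,dm\ \le\ N\ \le\ \min\Big\{\Pi_i(\tau),\ \int_U\bar y^2\,dm\Big\}. \tag{4}$$

## 6 The efficiency of the closed-loop equilibrium

### 6.1 Profits and forgone investment

Throughout this section, $\Gamma$ stands for $\Gamma_S(\theta)$ when the equilibrium is pure. When it is mixed, we assume $\theta>0$ and $\Gamma$ stands for $\Gamma_\infty(\theta)$. For $0<\theta\le1$,

$$\Gamma_\infty(\theta)=\theta+\theta^{-1}-1 .$$

The following theorem is the main step. A generator can leave valuable investments unmade only if it earns a correspondingly large profit.

**Theorem 1** *In a closed-loop equilibrium, for each generator $i$ there is a vector $d_i\in\mathbb R^S_+$ such that*

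$$\mathbb Ep-\beta d_i\in\mathcal B_k\ \text{ for all }k\in M_i,\qquad \|d_i\|^2\le\Gamma\,\Pi_i .$$

### 6.2 The welfare guarantee

Profits are part of welfare, so Theorem 1 and Lemma 1 together limit the loss.

**Theorem 2** *In a market with coverage $r$, every closed-loop equilibrium satisfies*

$$W\ \ge\ \frac{2r}{2r+\Gamma}\,W^* .$$

*If $\theta\le1$ and $\Gamma\ge4$, it also satisfies $W\ge 3W^*/(1+\sqrt\Gamma)^2$.*

With a Cournot spot market, $\Gamma=1$. Every equilibrium then attains $2/3$ of optimal welfare, whatever the number of generators, technologies and segments.

### 6.3 Sharpness and the choice of spot conduct

Let $\mathcal E_S(\theta,r)$ be the infimum of $W/W^*$ over all pure equilibria of all markets with $S$ segments and coverage $r$.

**Theorem 3**

*(i) If $\theta\ge1$ or $\Gamma_S(\theta)\le2$, then $\mathcal E_S(\theta,r)=\dfrac{2r}{2r+\Gamma_S(\theta)}$.*

*(ii) If $\theta<1$, then $\mathcal E_S(\theta,r)\le\dfrac{r(r+2)}{r(r+2)+\Gamma_S(\theta)}$. This bound is approached with $r$ identical generators and one technology.*

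*(iii) For every $S\ge2$ and every $r$, the unique maximizer of $\mathcal E_S(\cdot,r)$ on $[0,\infty)$ is $\theta=1$.*

The condition $\Gamma_S(\theta)\le2$ holds for all $S$ when $(3-\sqrt5)/2\le\theta\le1$. For $\theta=0$, one has $\Gamma_S=4S-3$. Theorems 2 and 3 therefore give the following.

**Corollary 1** *For $(3-\sqrt5)/2\le\theta\le1$, the infimum of $W/W^*$ over all markets and all equilibria, pure or mixed, is $2\theta/(1+\theta+\theta^2)$. For a competitive spot market and $S\ge2$,*

$$\frac{3}{\big(1+\sqrt{4S-3}\big)^2}\ \le\ \mathcal E_S(0,1)\ \le\ \frac{3}{4S}.$$

These results have a simple explanation. When $\theta<1$, capacity built for the peak is also dispatched in lower segments, where it reduces the owner's profit. The owner can protect that profit only by not building. Each additional segment is another place where such an investment can be forgone. By Theorem 3(ii), no fixed number of identical generators secures a positive fraction of optimal welfare for all load curves when the spot market is competitive.

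## 7 Closed-loop versus open-loop with identical generators

We now set $\theta=1$ and give all generators the same menu. The first result says that, relative to Proposition 1, the spot market never lowers consumer surplus.

**Theorem 4** *With $n$ identical generators and a Cournot spot market, every closed-loop equilibrium satisfies*

$$\frac{n^2}{(n+1)^2}\,W^*\le CS\le W^*,\qquad W^*-W\le\frac{W^*}{2n+1}.$$

This bound on the loss is much weaker than the open-loop value. The following markets show that the difference is real.

Take integers $\ell,f\ge1$ with $\ell+f=n$, and a number $\kappa\in(0,1)$. Put

$$\delta=1-\kappa,\qquad Z=(f+1)\kappa,\qquad A=1+f+\ell Z,$$

and choose $X\ge A$, $\varepsilon>0$ and $0<\sigma\le\delta$. There are three segments, with durations $\varepsilon,1,1$, slopes 1, and intercepts

$$\alpha_1=Z+(n+2)X,\qquad\alpha_2=Z+A,\qquad\alpha_3=\sigma .$$

Every generator can build base plants $b$ and peakers $p$, with

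$$\nu_b=0,\qquad\nu_p=Z,\qquad K_p=\varepsilon X,\qquad K_b=K_p+(1+\varepsilon)Z+\delta .$$

When $Z\ge1$, peakers are cheaper for peak duty and base plants are cheaper for continuous duty, as Murphy and Smeers assume. A base unit that runs in the first two segments costs $\delta$ more than a peaker.

**Lemma 7** *Suppose that*

$$Z\ge1,\qquad(f+1)(1+\kappa)^2\le(f+2)^2\kappa^2,\qquad f(\kappa+1/f)^2+\sigma^2\le4 . \tag{5}$$

*Then the following is a pure closed-loop equilibrium: $\ell$ leaders each build $Z$ of base and $X-Z$ of peak capacity, and $f$ followers each build $X$ of peak capacity only.*

Murphy and Smeers (2002, Section 2) report without proof that generators who do not specialize hold equal capacities of each type. Read as a statement about the closed-loop game, this is false. Take $\ell=f=\varepsilon=1$, $\kappa=19/20$, $\sigma=1/20$ and $X=4$, and multiply all prices and quantities by 20.

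**Corollary 2** *Consider two identical generators, three segments of unit duration and slope with $\alpha=(358,116,1)$, and costs $(K_b,\nu_b)=(157,0)$ and $(K_p,\nu_p)=(80,38)$. The base and peak capacities $(38,42)$ and $(0,80)$ form a closed-loop equilibrium.*

In a large market, about $\frac23\sqrt n$ leaders are enough to supply half of the second segment from the wrong technology. The resulting loss cannot be avoided by selecting another equilibrium.

**Theorem 5** *For every sufficiently large $n$, there is a market with $n$ identical generators, two technologies, three segments and a Cournot spot market that has a pure closed-loop equilibrium, and in which every closed-loop equilibrium, pure or mixed, satisfies*

$$\frac{1-O(n^{-1/2})}{2n}\ \le\ \frac{W^*-W}{W^*}\ \le\ \frac1{2n+1}.$$

In these markets the merchant arrangement loses about $n/2$ times as much welfare as the contract arrangement, although consumers are at least as well off.

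## 8 Conclusion

The efficiency of the closed-loop game can be bounded without finding its equilibria. A Cournot spot market keeps the $2/3$ guarantee of one-stage Cournot competition, and with two or more segments every other conduct has a lower worst case. With identical generators, a Cournot spot market benefits consumers. It can also reward uneconomic commitments, and this raises the worst-case loss from order $1/n^2$ to order $1/n$.

These are worst-case statements. The markets that prove Theorem 3 for $\theta<1$ have widely separated demand levels, and the market in Theorem 5 depends on $n$. We have not found the exact value of $\mathcal E_S(\theta,r)$ when $\theta<1$ and $\Gamma_S(\theta)>2$. For mixed equilibria we have only the constant $\Gamma_\infty$, which gives no bound at $\theta=0$. The layer decomposition uses a fixed merit order and full availability of plants. Intermittent generation, storage, networks and explicit forward markets are left open.

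## Appendix

### Proof of Lemma 1

Let $w=\alpha-\beta D$. Since $0\le y_{ks}\le x_k$, we have $\sum_s\mu_s(w_s-\nu_k)y_{ks}\le K_kx_k$. Summing over technologies, any plan with output $Q$ has

$$\text{total cost}\ \ge\ \sum_s\mu_sw_sQ_s. \tag{A.1}$$

Its welfare is therefore at most $\langle D,Q\rangle-\frac12\|Q\|^2\le\frac12\|D\|^2$.

### Proof of Proposition 1

Generator $i$ has marginal revenue $w_i=p-\beta y_i$. Its plan maximizes $\sum_s\mu_sw_{is}y_{is}$ minus cost over a cone, so this maximum is zero. Thus $w_i$ lies in every $\mathcal B_k$, the cost of the plan is $\sum_s\mu_sw_{is}y_{is}$, and $\Pi_i=\|y_i\|^2$.

Applying (A.1) with $w_j$ to the plan of $i$ gives $\langle y_i-y_j,y_i\rangle\le0$. Adding the symmetric inequality shows that all the $y_i$ equal a common $y$. Lemma 1 with $D=(n+1)y$ gives $W^*\le\frac12(n+1)^2\|y\|^2$. One generator's plan, scaled by $n+1$, attains this value. Finally, $CS=\frac12n^2\|y\|^2$ and $\Pi=n\|y\|^2$.

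### Proof of Lemma 2

(i) By (2), a rival's output at a strictly higher price is at least its output at a lower price. If $P(v)>P(u)$, total output would be at least as large at $v$ as at $u$, which is impossible. If $P(v)<P(u)$, the rivals produce no more at $v$ than at $u$, so the price falls by at most $\beta(v-u)$.

(ii) The function $h(u)-\nu_{\tau(u)}$ is nonincreasing and right-continuous. It is nonpositive for $u\ge\alpha/\beta$, because $P(u)\le\alpha-\beta u$. It is therefore positive exactly on an interval $[0,y)$.

For $u\le u'<y$ we have $h(u')>\nu_{\tau(u)}$, and letting $u'\to y$ gives $h(y)\ge\nu_{\tau(u)}$. For $u\ge y$ we have $h(y)\le\nu_{\tau(y)}\le\nu_{\tau(u)}$. Hence running $[0,y)$ satisfies (2). At an output $u<y$, condition (2) would require all technologies up to $\tau(u)$ to run in full, and they produce more than $u$.

(iii) The operating profit in a state is $\int_0^y(MR(u)-\nu_{\tau(u)})\,du$. The integrand is bounded, so we may exchange the integrals over layers and states.

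### Proof of Lemma 3

The $G_k$ are continuous, and $G_k-G_l$ is nonincreasing in $u$ for $k<l$. The largest maximizer is therefore nondecreasing and upper semicontinuous, hence right-continuous. For large $u$, $G_k(u)=-K_k\le0=G_{T+1}(u)$. So $\tau^\circ$ is a stack.

Write $z_j=x_1+\dots+x_j$. The stack $\tau^\circ$ maximizes

$$\int_0^\infty G_{\tau(u)}(u)\,du=\sum_{j=1}^T\int_0^{z_j}(G_j-G_{j+1})(u)\,du$$

over $x\ge0$. The derivative of this function in $x_k$ is $\sum_{j\ge k}(G_j-G_{j+1})(z_j)$. At $\tau^\circ$, in every state,

$$(h(z_j)-\nu_j)^+-(h(z_j)-\nu_{j+1})^+=(w-\nu_j)^+-(w-\nu_{j+1})^+ .$$

Indeed, by Lemma 2(ii), $h(z_j)\ge w\ge\nu_{j+1}$ if $z_j<y^\circ$, and $h(z_j)\le w\le\nu_j$ if $z_j>y^\circ$. If $z_j=y^\circ$, then $h(z_j)=w$. The derivative thus telescopes to $\int(w-\nu_k)^+d\mu-K_k$. By optimality it is nonpositive, and it is zero for each technology that $\tau^\circ$ uses.

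Formula (3) follows by adding and subtracting $\int wy\,d\mu$. The inequality just proved gives $e\ge0$. Since $\{y>u\}=\{h(u)>\nu_{\tau(u)}\}$, the value $e(u)$ depends only on $u$ and $\tau(u)$. For $\tau^\circ$, Lemma 2(ii) shows that the integral in $e(u)$ equals $\int(w-\nu_{\tau^\circ(u)})^+d\mu$, so $e(u)=0$. Finally, $R(y^\circ)=\theta(y^\circ)^2$.

### Proof of Lemma 4

Since $\theta\ge1$, we have $MR\ge h$. Hence $V_k-G_k=\int_{\{h>\nu_k\}}(MR-h)\,d\mu$ is nonincreasing in $k$. Wherever $\tau(u)>\tau^\circ(u)$, it follows that

$$V_{\tau^\circ(u)}(u)-V_{\tau(u)}(u)\ge G_{\tau^\circ(u)}(u)-G_{\tau(u)}(u)>0 .$$

If this happens at one point, it happens on an interval, and $\tau\wedge\tau^\circ$ is strictly better than $\tau$. So $\tau\le\tau^\circ$, which gives $y\ge y^\circ$.

### Proof of Lemma 5

Define

$$
\begin{aligned}
H(u)&=\bar e(u)+\int_{\{\bar y\le u\}}(d-\bar y)\,dm\\
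&=K_{\bar\tau(u)}+\nu_{\bar\tau(u)}\,\mu\{\bar y>u\}+\int_{\{\bar y\le u\}}\big(P(\bar y)-\beta\bar y\big)\,d\mu-\int w\,d\mu .
\end{aligned}
$$

We show that $H$ is nonincreasing.

Suppose that $\bar\tau=j$ on $[u_1,u_2]$. Then $H(u_2)-H(u_1)$ is the integral of $P(\bar y)-\beta\bar y-\nu_j$ over $\{u_1<\bar y\le u_2\}$. This is nonpositive, because $P(\bar y)-\beta\bar y\le h(\bar y)\le\nu_j$ on that set.

Suppose next that $\bar\tau$ jumps from $j$ to $l>j$ at $z>0$. Put

$$J(u)=K_l-K_j+(\nu_l-\nu_j)\,\mu\{h(u)>\nu_l\}+\int_{\{\nu_j<h(u)\le\nu_l\}}\big(P(u)-\beta u-\nu_j\big)\,d\mu .$$

The jump of $H$ at $z$ is $J(z)$ with the last integral taken over $\{\bar y=z\}$ instead. This set contains $\{\nu_j<h(z)\le\nu_l\}$. Its other states have $h(z)\le\nu_j$ and contribute nonpositive terms. So the jump is at most $J(z)$.

Since $P(u)-\beta u$ is at most both $h(u)$ and $MR(u)$, we have $J\le G_j-G_l$ and $J\le V_j-V_l$. Also $J$ is right-continuous, because $h$ is continuous and nonincreasing. There are two cases.

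- If $\tau^\circ(z)=l$, then $J(z)\le G_j(z)-G_l(z)\le0$.
- If $\tau(z)=l$, then $\tau\le j$ to the left of $z$. Replacing $l$ by $j$ on a short interval $[z,z+\eta)$ therefore gives a stack. Optimality of $\tau$ yields $\int_z^{z+\eta}J\le0$, and so $J(z)\le0$.

Hence $H$ is nonincreasing. For $v>0$, using $\bar e\ge0$,

$$\Omega(v)+\int_{\{\bar y<v\}}(v-\bar y)(d-\bar y)\,dm=\int_0^vH\ \ge\ vH(v-)\ \ge\ v\int_{\{\bar y<v\}}(d-\bar y)\,dm .$$

This is the first claim, which is trivial for $v=0$.

The same argument applies with $\tau$ in place of $\bar\tau$, and then only the second case arises. For large $v$ it gives $\int(R(y)-y^2)\,dm\le\int_0^\infty e$. By (3), $\Pi_i(\tau)\le\|y\|^2$.

### Proof of Lemma 6

We have $P(y^\circ)-w=\theta\beta y^\circ$. By Lemma 2(i), $\theta y^\circ\le d\le\theta y^\circ+y^\circ-\bar y$. Hence $d\ge0$, $a\le2y^\circ$ and $t\le y^\circ$. The same lemma gives

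$$R(u)\ge\theta u^2\ \text{ on }[0,y^\circ],\qquad R(u)\ge u(a-u)\ \text{ on }[\bar y,\infty). \tag{A.2}$$

Let $u\in[t,y^\circ]$. Use the first bound if $u\ge a/(1+\theta)$, and the second if $a/2\le u\le a/(1+\theta)$. In both cases $R(u)\ge\theta a^2/(1+\theta)^2=\gamma a^2/4$.

Note that $\bar y\le v$ on $U$, and that outside $U$ either $\bar y\ge v$ or $\bar y<v\le a/2$.

*The bound $N\le\Pi_i(\tau)$.* Replace $\bar\tau$ by the null technology from height $v$ on. By (3), this stack earns $\int R(\min(\bar y,v))\,dm-\Omega(v)$. This is at least $N$, because $R\ge0$ on $[0,y^\circ]$ and $R(\bar y)=\bar yd$.

*The bound $N\le\int_U\bar y^2dm$.* A state in $U$ with $\bar y=v$ has $t=\bar y$, so $d\le\bar y$. A state outside $U$ with $\bar y<v$ has $d>\bar y$. Therefore, by Lemma 5,

$$\int_U\bar y(d-\bar y)\,dm\le\int_{\{\bar y<v\}}\bar y(d-\bar y)\,dm\le\Omega(v).$$

*The lower bound on $N$.* Let $\tau'$ equal $\tau^\circ$ on $[0,v)$ and $\bar\tau$ on $[v,\infty)$. This is a stack, and $\tau'\vee\tau=\bar\tau$. By Lemma 2(iii) and the optimality of $\tau$,

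$$\Pi_i(\tau')-\Pi_i(\bar\tau)=\Pi_i(\tau'\wedge\tau)-\Pi_i(\tau)\le0 .$$

The stack $\tau'$ saves the excess cost $\Omega(v)$, and its output on $U$ is $\min(y^\circ,v)$. Outside $U$, its output either is unchanged or rises from $\bar y$ to $v\le a/2$. In the latter case $R(v)\ge v(a-v)\ge\bar yd$. Substituting in (3) gives

$$\int_UR(\min(y^\circ,v))\,dm-\int_U\bar y\,d\,dm+\Omega(v)\le0,$$

which is the claim.

### Proof of Theorem 1

The shadow price $w$ depends only on the rivals' strategies. We show that every best response, with spot price $p=P(y)$, satisfies

$$\|(p-w)^+/\beta\|^2\le\Gamma\,\Pi_i . \tag{A.3}$$

This suffices. By Lemma 3 and Jensen's inequality, the vector $\mathbb Ew$ of expected shadow prices lies in $\mathcal B_k$ for all $k\in M_i$. Almost every portfolio that $i$ plays is a best response. So, again by Jensen's inequality, $d_i=(\mathbb Ep-\mathbb Ew)^+/\beta$ has the required properties.

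*Case $\theta\ge1$.* Lemma 4 gives $p\le P(y^\circ)=w+\theta\beta y^\circ$. Also $\Pi_i\ge\Pi_i(\tau^\circ)=\theta\|y^\circ\|^2$. These two inequalities give (A.3).

When $\theta<1$, we have $p\le P(\bar y)=w+\beta d$. It is then enough to bound

$$\|d\|^2=\|a\|^2-2\langle d,\bar y\rangle-\|\bar y\|^2. \tag{A.4}$$

*Case $0<\theta<1$, mixed strategies.* Apply Lemma 6 with $v$ above all values of $y^\circ$, so that $U$ contains every state. Then $N\ge\gamma\|a\|^2/4$, and $N$ is at most each of $\langle d,\bar y\rangle$, $\|\bar y\|^2$ and $\Pi_i$. By (A.4),

$$\|d\|^2\le(4/\gamma-3)N\le\Gamma_\infty\Pi_i .$$

*Case $0\le\theta<1$, pure strategies.* Number the segments so that $t_1\le\dots\le t_S$. With $m_s=\mu_s\beta_s$, put

$$b_s=m_sa_s^2/4,\qquad\pi_s=m_s\bar y_sd_s,\qquad\eta_s=m_s\bar y_s^2,\qquad c_s=m_s\big((\bar y_s-d_s)^+\big)^2 .$$

Let $N_s$ be the quantity $N$ of Lemma 6 for $U=\{1,\dots,s\}$ and $v=t_s$. Let $N_0=0$ and $N^*=\max_{0\le s\le S}N_s$. Since $m_st_s(a_s-t_s)=b_s-c_s/4$ and $\Omega$ is nonnegative and nondecreasing, Lemma 6 gives

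$$b_s+\gamma\sum_{j<s}b_j\le N_s+\frac{c_s}4,\qquad N_s\le\sum_{j\le s}\eta_j,\qquad N_s\le N_{s-1}+\pi_s . \tag{A.5}$$

It also gives $N^*\le\Pi_i$ and $N^*\le\langle d,\bar y\rangle$.

Multiply the first inequality in (A.5) by $4\rho^{S-s}$ and sum over $s$. The coefficient of $4b_j$ is $\rho^{S-j}+\gamma\sum_{s>j}\rho^{S-s}=1$. Therefore

$$\|a\|^2\le4N^*\sum_{s=1}^S\rho^{S-s}+\Delta,\qquad\text{where }\ \Delta=\sum_s\big(c_s-4(N^*-N_s)\big)^+ . \tag{A.6}$$

We claim that $\Delta\le\|\bar y\|^2-N^*$. If $\Delta=0$, this follows from the second inequality in (A.5). Otherwise, let $j$ index the first positive term of $\Delta$. Then $\bar y_j>d_j\ge0$, so $c_j\le\eta_j-\pi_j$. Also $c_s\le\eta_s$ for every $s$. By (A.5), $N_j\le\sum_{s<j}\eta_s+\pi_j$. Hence

$$\Delta\le\sum_{s\ge j}\eta_s-\pi_j-(N^*-N_j)\le\sum_s\eta_s-N^*,$$

which proves the claim. Combining it with (A.4) and (A.6),

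$$\|d\|^2\le\Big(4\sum_{s=1}^S\rho^{S-s}-3\Big)N^*\le\Gamma_S\,\Pi_i .$$

### Proof of Theorem 2

Put $D_s=\big(\frac1r\sum_id_{is}^2\big)^{1/2}$, so that $\|D\|^2\le\Gamma\Pi/r$. For each technology $k$, choose $r$ generators who can build it. The average of their vectors $d_i$ is at most $D$ in every coordinate. The two properties of $\mathcal B_k$ noted in Section 3 then give $\mathbb Ep-\beta D\in\mathcal B_k$.

Since $\mathbb Ep=\alpha-\beta\,\mathbb EQ$, Lemma 1 yields $2W^*\le\|\mathbb EQ+D\|^2$. Hence

$$\sqrt{W^*}\le\sqrt{CS}+\sqrt{\Gamma\Pi/(2r)} . \tag{A.7}$$

The Cauchy–Schwarz inequality gives $W^*\le(1+\Gamma/(2r))(CS+\Pi)$, which is the first claim.

If $\theta\le1$, Lemma 5 gives $\Pi\le\sum_i\mathbb E\|y_i\|^2\le2\,CS$. By (A.7), $CS>0$. Write $\Pi=2\zeta^2CS$ with $0\le\zeta\le1$. Then (A.7) gives

$$\frac W{W^*}\ge\frac{1+2\zeta^2}{(1+\zeta\sqrt\Gamma)^2}.$$

The derivative of the right side has the sign of $2\zeta-\sqrt\Gamma$. For $\Gamma\ge4$, the minimum is therefore at $\zeta=1$.

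### Proof of Theorem 3

The lower bounds come from Theorem 2, so we construct markets. All slopes are 1. There are $r$ *efficient* generators, whose only technology has $K=\nu=0$. Hence $W^*=\frac12\sum_s\mu_s\alpha_s^2$. The other generators come in fringes of $L\ge r$ members, and each fringe has a single technology of its own. We let $L\to\infty$.

**The case $\theta\ge1$.** One segment suffices, since it can be split into $S$ equal copies. Let $\mu=1$ and $\alpha=\theta+2r$. Each efficient generator builds capacity $\alpha$. This is optimal, because $MR\ge h$ makes every layer that runs profitable.

Put $\xi=r/L$ and $g=\theta/(\theta+r)$. There is one fringe, with $\nu=0$ and $K=\theta-g\xi$, and each member builds $\xi$. The price is $\theta$, and each efficient generator produces 1.

A fringe member faces $P(u)=\theta+g(\xi-u)$ as long as this is at least $\theta\xi$. For large $L$ we have $K\ge\theta\xi$. So any capacity, with resulting output $u$, earns at most $\max\{0,\,gu(2\xi-u)\}\le g\xi^2$. The capacity $\xi$ attains this value, and we have an equilibrium. Moreover,

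$$\frac W{W^*}\to\frac{2r^2+r\theta}{(2r+\theta)^2/2}=\frac{2r}{2r+\theta}.$$

**The case $\theta<1$.** Here segments are numbered by increasing demand. Fix numbers $F_s\ge0$, set $D_1=1$, and fix $D_s$ with $0<D_s<2\rho^{(s-1)/2}$ for $s\ge2$. Define

$$\mu_s=L^{2-2s},\qquad p_s=D_sL^{s-1}\ \ (s\ge2),\qquad p_1=1-\sum_{s\ge2}\mu_s(p_s-1),$$

$$\xi_s=F_sL^{s-2},\qquad\alpha_s=p_s+r+L\sum_{j\le s}\xi_j .$$

Note that $p_1\to1$. Fringe $s$, which is omitted if $F_s=0$, has costs

$$\nu_1=0,\qquad\nu_s=\alpha_{s-1}\ \ (s\ge2),\qquad K_s=\sum_{j\ge s}\mu_j(p_j-\nu_s-\xi_s).$$

We claim that for large $L$ it is an equilibrium for each efficient generator to build 1 and for each member of fringe $s$ to build $\xi_s$.

Put $\phi_s=\max\{\theta,\ \max_{j\le s}(\nu_j+\theta\xi_j)\}$. For large $L$, the $\alpha_s$ are increasing, $\phi_1=\theta$, and $\phi_s=O(L^{s-2})$ for $s\ge2$. Also $p_j-\xi_s>\max(\nu_s,\phi_j)$ for $j\ge s$.

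In segment $s$, the fringes $j>s$ never produce, because $\nu_j\ge\alpha_s$. The remaining generators can run at their proposed capacities whenever the price is at least $\phi_s$. The proposed profile therefore has prices $p_s$. Further, one of these generators with proposed capacity $x$ faces $P_s(u)=p_s+x-u$ as long as this is at least $\phi_s$, and faces $P_s(u)\le\phi_s$ beyond that point.

*A member of fringe $s$.* Its capacity is at least each of its outputs $u_j$. By the definition of $K_s$, its profit is at most

$$\sum_{j\ge s}\mu_j\big(P_j(u_j)-p_j+\xi_s\big)u_j .$$

Term $j$ is either nonpositive or equal to $\mu_j(2\xi_s-u_j)u_j\le\mu_j\xi_s^2$. The capacity $\xi_s$ attains all these bounds, so it is optimal. The total profit of all fringes is $O(1/L)$.

*An efficient generator.* Let $v$ be its capacity, $a_s=p_s+1$ and $v_0=a_1/(1+\theta)$. For large $L$, $v_0>1$ and $a_1-v_0=\theta v_0\ge\phi_1$.

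If $v\le v_0$, the generator runs at capacity in all segments and earns $\sum_s\mu_sv(a_s-v)$. By the choice of $p_1$, this is largest at $v=1$, where it equals $\sum_s\mu_s\ge1$.

If $v>v_0$, the generator earns $\theta v_0^2=\gamma+o(1)$ in segment 1. In a segment $j\ge2$, there are two possibilities. If the price is at most $\phi_j$, it earns at most $\mu_j\phi_j\alpha_j=O(1/L)$. Otherwise it earns $\mu_ju(a_j-u)$ with $u=\min(v,a_j/(1+\theta))$. Its earnings in segment $j$ are thus, uniformly in $v$,

- $o(1)$ if $v\le L^{j-3/2}$,
- at most $\gamma D_j^2/4+o(1)$ if $v\ge L^{j-1/2}$,
- at most $D_j^2/4+o(1)$ in all cases.

For $S=1$, its profit is $\gamma+o(1)<1$. For $S\ge2$, there is an $s\ge2$ such that the second case applies to all $2\le j<s$ and the first to all $j>s$. Its profit is then at most $o(1)$ plus

$$\gamma+\gamma\sum_{2\le j<s}\frac{D_j^2}4+\frac{D_s^2}4\ <\ \gamma\sum_{j=0}^{s-2}\rho^j+\rho^{s-1}=1 .$$

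So $v=1$ is optimal for large $L$, and the claim holds.

Along these equilibria,

$$\frac W{W^*}\to\frac{(r+F_1)^2+\sum_{s\ge2}F_s^2+2r}{(r+F_1+1)^2+\sum_{s\ge2}(F_s+D_s)^2}. \tag{A.8}$$

The number $\Gamma'=\sum_sD_s^2$ equals 1 if $S=1$, and it can take any value in $(1,\Gamma_S)$ if $S\ge2$. Taking all $F_s=0$ and letting $\Gamma'\to\Gamma_S$ proves (ii).

If $\Gamma'\le2$, put $\lambda=2r/\Gamma'\ge r$, $F_1=\lambda-r$ and $F_s=\lambda D_s$ for $s\ge2$. The limit (A.8) is then $\lambda/(1+\lambda)=2r/(2r+\Gamma')$. Letting $\Gamma'\to\Gamma_S$ completes the proof of (i).

For $S\ge2$ and any $\theta<1$, a choice of $\Gamma'$ slightly above 1 gives $\mathcal E_S(\theta,r)<2r/(2r+1)=\mathcal E_S(1,r)$. By (i), the same strict inequality holds for $\theta>1$. This proves (iii).

### Proof of Theorem 4

By Lemma 4, $p-\beta y_i=h(y_i)\le h(y^\circ)=w$ in every state. Hence $\mathbb Ep-\beta\,\mathbb Ey_i\in\mathcal B_k$ for all $i$ and $k$. Averaging over $i$ gives $\alpha-\beta\frac{n+1}n\mathbb EQ\in\mathcal B_k$. Lemma 1 then yields $W^*\le\big(\frac{n+1}n\big)^2CS$.

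Equilibrium profits are nonnegative, so $CS\le W\le W^*$. The bound on the loss is Theorem 2 with $r=n$ and $\Gamma=1$.

### Proof of Lemma 7

The proposed profile has the following spot equilibria. In segment 1, everyone produces $X$ and the price is $Z+2X$. In segment 2, leaders produce $Z$, followers produce 1, and the price is $Z+1$. In segment 3, each leader produces $\sigma/(\ell+1)$, which is also the price. Peakers never run in segment 3.

Consider a generator with base capacity $z$ and outputs $u_1,u_2,u_3$, and put $q=p_2-Z$. Its total capacity is at least $u_1$, and its peakers produce at least $u_s-z$ in segment $s$. Its profit is therefore at most

$$\varepsilon(p_1-Z-X)u_1+(qu_2-\delta z)+p_3u_3, \tag{A.9}$$

with equality in the proposed profile.

When $p_1\ge Z+X$, all rivals run at capacity and $p_1=Z+3X-u_1$. The first term is thus at most $\varepsilon X^2$, its proposed value.

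In segment 2, suppose that $q>0$. Since $q\le A\le X$, each rival follower produces $q$, and each rival leader produces at least $Z$. Also, either $u_2\le z$, or the generator's peakers run and then $u_2\le q$ by (2).

*A leader.* The proposed value of the second term is $(f+1)\kappa^2$. If $q\le0$, that term is nonpositive. Otherwise $q\le1+\kappa-u_2/(f+1)$, and there are two cases.

- If $u_2\le z$, the term is at most $(2\kappa-u_2/(f+1))u_2\le(f+1)\kappa^2$.
- If $u_2\le q$, then $u_2\le(f+1)(1+\kappa)/(f+2)$, and the term is at most the square of this number. By (5), that is at most $(f+1)\kappa^2$.

In segment 3, $p_3=(\sigma-u_3)/\ell$ and $u_3\le p_3$. So the third term is at most its proposed value $\sigma^2/(\ell+1)^2$.

*A follower.* The proposed sum of the last two terms is 1. We have $p_3u_3\le\sigma z\le\delta z$, so this sum is at most $qu_2$, and we may assume $q>0$. Then $q\le1+(1-u_2)/f$, and there are again two cases.

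- If $u_2\le q$, then $u_2\le1$ and $qu_2\le1$.
- If $u_2\le z$, the sum is at most $(\kappa+1/f-u_2/f)u_2+\sigma^2/4\le\big(f(\kappa+1/f)^2+\sigma^2\big)/4$. By (5), this is at most 1.

No deviation is profitable.

### Proof of Theorem 5

The upper bound is in Theorem 4. For the rest, take the market of Section 7 with

$$\ell=\big\lfloor\tfrac23\sqrt n\big\rfloor,\quad f=n-\ell,\quad\kappa=\frac3{2\sqrt f},\quad\sigma=\frac12,\quad X=n(Z+6),\quad\varepsilon=\alpha_1^{-2}.$$

For $f\ge9$ we have $1+\kappa\le\frac32=\kappa\sqrt f$ and $(\frac32+f^{-1/2})^2+\frac14<4$. So (5) holds, and Lemma 7 gives a pure equilibrium. Moreover,

$$Z=\tfrac32\sqrt n+O(1),\qquad A=2n+O(\sqrt n),\qquad\delta=1-O(n^{-1/2}).$$

Let $B$ be total base capacity. The cost accounting used for (A.9) shows that any plan has welfare at most

$$\tfrac12\varepsilon\alpha_1^2+\tfrac12A^2+\tfrac12\sigma^2-\delta B .$$

Building $A$ units of peak capacity for segment 2 gives welfare at least $A^2/2-1$. Thus $W^*=2n^2+O(n^{3/2})$, and every equilibrium has $W^*-W\ge\delta\,\mathbb EB-2$. It remains to show that $\mathbb EB\ge n-O(\sqrt n)$ in every equilibrium. We may assume that $\mathbb EB\le n$.

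*Step 1: almost surely, each generator has total capacity at least 3 and base capacity at most $Z+3$.*

By (2), a rival never produces more than the price. So $P_1(u)\ge(\alpha_1-u)/n$, and for $u\le3$,

$$h_1(u)-Z-X\ge2X/n-Z-6>0 .$$

Since $MR\ge h$, this gives $V_p(u)>0$. A generator with total capacity below 3 would therefore gain by adding peakers.

If $P_2(u)>Z+3$, each rival would then produce at least 3, and so $P_2(u)\le Z+A-3(n-1)<Z$. Hence $P_2(u)\le Z+3$, and a layer $u\ge Z+3$ runs only in segment 1. For such a layer, $V_b(u)-V_p(u)\le\varepsilon\alpha_1-Z<0$. A generator would gain by replacing any base capacity above $Z+3$ with peakers.

*Step 2: $B$ rarely exceeds $A-Z$.*

The generators' base capacities are independent and lie in $[0,Z+3]$. Since $\exp(x)\le1+\frac74x$ on $[0,1]$, Markov's inequality applied to $\exp(B/(Z+3))$ gives

$$\Pr(B>A-Z)\le\exp\Big(\frac{\frac74n-A+Z}{Z+3}\Big)\le\exp(-c\sqrt n)$$

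for some constant $c>0$ and all large $n$.

*Step 3: a deviation by the generator with the lowest profit.*

By Theorem 4, $\Pi\le W^*-CS\le2W^*/(n+1)=O(n)$. Some generator therefore earns $O(1)$. Let it deviate to $Z$ units of base capacity and no peakers, and let $q=p_2-Z$ after the deviation.

Each rival produces at most its base capacity plus $q^+$ in segment 2. Hence $A-q\le B+Z+(n-1)q^+$. On the event $B\le A-Z$, this gives $q\ge(A-B-Z)/n\ge0$, and the deviator runs at capacity.

Revenue is nonnegative in all segments and events, while $A-B-Z<0$ off this event. The deviator's investment cost is at most $Z(Z+\delta)+1$. Its expected profit is thus at least

$$Z\Big(\frac{A-\mathbb EB-Z}n-\delta\Big)-Z^2\Pr(B>A-Z)-1 .$$

In equilibrium this is at most $O(1)$. By Step 2,

$$\mathbb EB\ge A-Z-n\delta-O(n/Z)=n-O(\sqrt n),$$

which completes the proof.

## Notation

| Symbol | Meaning |
|---|---|
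| $\mu_s,\ \alpha_s,\ \beta_s$ | duration, demand intercept and demand slope of segment $s$ |
| $K_k,\ \nu_k$ | investment and operating costs of technology $k$ |
| $M_i,\ r$ | menu of generator $i$; coverage |
| $\theta,\ \Gamma_S(\theta)$ | spot conduct; the constant defined in (1) |
| $CS,\ \Pi,\ W,\ W^*$ | consumer surplus, total profit, welfare, optimal welfare |
| $\mathcal B_k$ | prices at which technology $k$ at most breaks even |
| $P(u),\ h(u)$ | residual price; perceived marginal revenue |
| $\tau,\ \tau^\circ,\ \bar\tau$ | a stack; the reference stack; their pointwise maximum |
| $y,\ y^\circ,\ \bar y$ | outputs of these stacks |
| $w,\ e(u)$ | reference shadow price; excess cost of layer $u$ |
| $\mathcal E_S(\theta,r)$ | worst-case efficiency of pure equilibria |
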